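# WEAK SEMANTIC TOKEN SINKS IN TWO-BLOCK TRANSFORMERS: LIFETIME AND FIRST TOKEN TAKEOVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-block causal Transformer is known to form an attention sink on the first token when all tokens are distinct, and on separators when every sequence contains a shared separator. The second result covers only the start of training. We ask how long the separator sink lasts and what follows it. For $N$ sequences with $C$ separators and segments of length $T\to\infty$, we prove that gradient flow has a sharp threshold at **eight separators**. If $C\ge8$, the sink breaks at an explicit time of order $\sqrt T\ln T$ and then decays as $t^{-2/3}$. The first token captures the attention while the loss is still $(1-o(1))\ln N$ or more, and keeps it forever. If $2\le C\le7$, the sink lasts at least until time $T/\ln^4T$. If $C=2$, it lasts until time $\exp(cT^{1/10})$, and the model fits the data through it. Thus similar early attention patterns can mark either a temporary output bias or a long-lived carrier of context.

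## 1 INTRODUCTION

Language models often place much of their attention on the first token or on punctuation. These *attention sinks* are used for streaming inference and context compression (Xiao et al., 2024; Chen et al., 2025).

Anonymous (2026) derived both kinds of sink from the training dynamics of one two-block model. On data with distinct tokens, the causal mask produces a first token sink. On data with a shared weak semantic token, which we call a *separator*, frequency produces a sink on the separators. That work interprets the separators as context carriers, because the first block writes the preceding tokens into their representations.

However, the causal mask also acts on the second dataset, so there the two mechanisms compete. The separator theorem gives one early time at which the sink exists, within a window where every output probability is still of the order of its initial value. This leaves a question:

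*When both sinks can form, how long does the separator sink live, and does the model learn through it?*

Our main contributions are as follows.

- **An exact lifetime and a threshold.** For each $C\ge8$ we find the lifetime of the separator sink, including its leading constant, and prove a two-thirds law for its decay. The condition is sharp: for $2\le C\le7$ the lifetime is longer by a factor of at least $T^{1/2-o(1)}$.
- **Replacement of one sink by another.** For $C\ge8$ we follow the trajectory from zero initialization to infinite time. The first token takes over before the loss leaves its plateau.
- **A regime with true context carriers.** For $C=2$ the sink survives for a superpolynomial time and the loss becomes small while it is in place.

## 2 RELATED WORK

**Attention Sink.** Our model and dataset come from Anonymous (2026), whose Theorem 4.4 proves that the separator sink forms by time $1/4$ in the units used below. Guo et al. (2024) explain stable sinks through feedback between high attention and suppressed values. Ran-Milo (2026) shows that some tasks require a sink. We know of no earlier proof that training forms a complete sink and then replaces it by another.

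**Training Dynamics of Transformers.** Tian et al. (2023) show that one-layer attention moves away from common tokens when the decoder learns faster than the attention. Chen et al. (2026) describe a focus on frequent tokens followed by dilution. Their analysis uses stage-wise linearization near critical points, and their dilution is caused by trained embeddings. Our embeddings are fixed, and we control a single nonlinear trajectory through softmax saturation and out of it.

Varre et al. (2026) prove one-hot convergence in a value–softmax model by showing that the order of the scores is preserved. In their setting the leading token never changes. Lemma C.1 adapts their order-preservation idea to a setting where it does. Our lifetime formula is an instance of the entry–exit principle for slow–fast systems (De Maesschalck & Schecter, 2016), which we derive directly. That marginals are learned before conditionals has been observed empirically (Sahasrabudhe, 2026).

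## 3 PROBLEM SETUP

**Dataset.** There are $N$ sequences. Each consists of $C+1$ segments of $T$ *content tokens*, with a separator between consecutive segments. Put $L=T+1$. The sequence length is $n=(C+1)L-1$, and the separators occupy $\mathcal C=\{L,2L,\dots,CL\}$. Tokens $x_{i,j}\in\mathbb R^d$ are one-hot. All separators are the same token, and each content token occurs once in the dataset. The labels $y_1,\dots,y_N\in[d]$ are distinct.

**Two-block Transformer.** The first block is frozen at uniform causal attention with identity values. Its output is concatenated with its input:
$$h_{i,j}=\Big[x_{i,j};\ \tfrac1j\sum_{k\le j}x_{i,k}\Big]\in\mathbb R^{2d}.$$
Let $H_i$ have rows $h_{i,j}^\top$. The second block computes scores, attention and output logits
$$z_{i,j}=h_{i,n}^\top W_{QK}h_{i,j},\qquad a_i=\operatorname{softmax}(z_i),\qquad o_i=W_V^\top H_i^\top a_i .$$

**Training algorithm.** The loss $\mathcal L$ is the mean cross-entropy of $o_i$ against $y_i$. Both matrices start at zero and follow
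$$\frac{d}{dt}(W_{QK},W_V)=-N\nabla\mathcal L .$$
This is the small-step limit of gradient descent, with time $t$ corresponding to $Nt/\eta$ steps of size $\eta$. By symmetry all sequences have the same attention vector. We denote it by $a=(a_1,\dots,a_n)$ and write $s=\sum_{j\in\mathcal C}a_j$ for the separator mass.

**Assumption 3.1.** The numbers $C\ge2$ and $k_0$ are fixed, $T\to\infty$, $N\ge T^4$, and $N(C+1)T<d\le T^{k_0}$.

The lower bound on $d$ is forced by the dataset. All results hold under this assumption for sufficiently large $T$. Constants may depend on $C$, $k_0$ and any fixed $\varepsilon$.

## 4 TRAINING DYNAMICS ANALYSIS OF COMPETING SINKS

### 4.1 Lifetime of the Weak Semantic Token Sink

Let $\mathsf H_C=\sum_{k\le C}1/k$ and $J_C=\ln(C+1)-\frac1C\ln C!$, and define
$$\delta_C=\frac{1+J_C}{C+1}-\frac{2C-\mathsf H_C}{C^2}.$$

| $C$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
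| $10^3\delta_C$ | −40.99 | −15.70 | −6.81 | −2.96 | −1.08 | −0.10 | 0.43 |

Lemma A.3 shows that $\delta_C>0$ for every $C\ge8$. For these $C$, put
$$\ell=\ln\frac{d\sqrt T}{N},\qquad t_*=\ell\sqrt{T/\delta_C}.$$

**Theorem 4.1 (Lifetime).** *There is a constant $t_0$ with $s(t_0)>1-1/T$. Let $t_{\rm end}=\inf\{t\ge t_0:s(t)<1-1/T\}$.*

1. *If $C\ge8$, then $t_{\rm end}=(1+o(1))\,t_*$, and*
$$s(t)=\Theta\big((t_*/t)^{2/3}\big)\qquad\text{for }t_*\le t\le T/\ln^4T.$$
2. *If $2\le C\le7$, then $t_{\rm end}\ge T/\ln^4T$.*

*In both cases $\mathcal L(t)\ge\ln N-o(1)$ for $t\le T/\ln^4T$.*

A predictor that ignores its input attains loss $\ln N$. So with eight or more separators, the sink forms and disappears before the model gains more than $o(1)$ over such a predictor.

### 4.2 First Token Takeover

**Theorem 4.2 (Takeover).** *Let $C\ge8$, fix $0<\varepsilon<1/30$, and let $t_f$ be the first time at which $a_1=1-\varepsilon$. Then*
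$$\frac{T}{\ln^4T}\le t_f=O\Big(T\sqrt{\frac{\ln\ln T}{\ln T}}\Big),\qquad \mathcal L(t_f)\ge(1-o(1))\ln N .$$
*Moreover, $a_1(t)\ge1-2\varepsilon$ for all $t\ge t_f$, and $s(t)\le2T^{-1/4}$ for all $t\ge T/\ln^4T$. For each large $T$, we have $a_1(t)\to1$ and $\mathcal L(t)\to0$ as $t\to\infty$.*

Frequency therefore selects the first sink, and the causal mask selects the final one.

### 4.3 When Separators Carry the Prediction

**Theorem 4.3 (Two Separators).** *If $C=2$, then $t_{\rm end}\ge\exp(cT^{1/10})$ for a constant $c>0$, and $\mathcal L(t)=O(T/t)$ for $t\ge T\ln^2T$.*

Anonymous (2026) argues that attention on separators can give the correct label the largest logit. Our results are consistent with this, and determine whether the margin becomes large enough to reduce the loss while the sink is in place. It does for $C=2$, and it does not for $C\ge8$.

## 5 PROOF SKETCH

### 5.1 Proof Sketch for the Lifetime

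**Two opposing forces.** The separator's shared embedding learns an output bias $B$, which suppresses the $d-N$ tokens that are never labels. Its benefit to the separators is $qB$, where $q$ is the fraction of the error lying on those tokens. Attention on separators also trains the values of the context that they contain. Content tokens contain this context too, and they gain an average advantage $\Delta\approx\delta_Ct/T$ over the separators. The threshold is the sign change of $\delta_C$.

**An area law.** The shared score parameters move faster than the others by a factor $\Lambda\asymp N/T^2$. Integrating their dynamics gives
$$\frac{s}{\Lambda(1-s)}\approx\frac{B^2}{2}-\int_0^ts\,\Delta .$$
While the sink is saturated, $B\approx\ln(td/N)$. The right side vanishes at $t_*$. Afterwards the effective bias $sB$ stays of order $\ell$. Hence $B^3\asymp\ell t^2/T$, which is the two-thirds law.

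### 5.2 Proof Sketch for the Takeover

The first block also records the density of separators in each prefix. This shared feature acts as a positional signal and sends the released attention to the first segment. Inside that segment the causal mask keeps the values ordered and the scores almost ordered. The first token then separates from the rest, and the trajectory enters an invariant region.

## 6 CONCLUSION

In this model, an early separator sink does not determine the trained attention pattern. With at least eight separators it is a temporary bias that gives way to the first token. With two it carries the prediction for a very long time.

The analysis concerns gradient flow with a frozen first block, and we report no experiments. Since $\delta_7$ and $\delta_8$ are small, observing the exact threshold may require very long segments. We leave open the behavior after time $T/\ln^4T$ for $3\le C\le7$, and the infinite-time limit for $C=2$.

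## REFERENCES

Anonymous. Attention sinks in Transformer-based language models: Emergence mechanisms and benign effects. Under review at ICLR 2027, 2026.

G. Chen et al. SepLLM: Accelerate large language models by compressing one segment into one separator. *ICML*, 2025.

Z.-A. Chen, P. Lin, Z.-Q. J. Xu, and T. Luo. Focus and dilution: The multi-stage learning process of attention. arXiv:2605.01199, 2026.

P. De Maesschalck and S. Schecter. The entry–exit function and geometric singular perturbation theory. *Journal of Differential Equations*, 260, 2016.

T. Guo et al. Active-dormant attention heads: Mechanistically demystifying extreme-token phenomena in LLMs. arXiv:2410.13835, 2024.

Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.

M. Sahasrabudhe. Marginals before conditionals. arXiv:2603.10074, 2026.

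Y. Tian, Y. Wang, B. Chen, and S. S. Du. Scan and snap: Understanding training dynamics and token composition in 1-layer transformer. *NeurIPS*, 2023.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. *ICLR*, 2024.

## APPENDIX OVERVIEW

- **Appendix A** derives the reduced dynamics and the geometry of the representations.
- **Appendices B, C and D** prove Theorems 4.1, 4.2 and 4.3, respectively.

Throughout, $c>0$ is a constant that may change, and error terms are uniform over the time range considered. We write $\vee,\wedge$ for maximum and minimum, $x_\pm=(\pm x)\vee0$, and $b(\mathcal I)=\sum_{j\in\mathcal I}b_j$. Time integrals without limits run from $0$ to the current time.

## A BASIC CALCULATION

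### A.1 Reduced Dynamics

Let $\mathcal U=[n]\setminus\mathcal C$, let $\mathcal F=[T]$ be the first segment, and let $\mathcal R=\mathcal U\setminus\mathcal F$. Let $\chi$ be the indicator of $\mathcal C$, and put
$$\sigma_j=\lfloor j/L\rfloor/j,\qquad \psi_j=1-L\sigma_j=(j\bmod L)/j .$$
Thus $\psi=1$ on $\mathcal F$, $\psi<1/2$ on $\mathcal R$, $\psi=0$ on $\mathcal C$, and $\psi_j\le T/j$. Counting common tokens gives $\langle h_{i,j},h_{m,k}\rangle=\mathbf 1_{i=m}K_{jk}+S_{jk}$, with Gram matrices
$$K=\operatorname{diag}(1-\chi)+G,\qquad G_{jk}=\frac{1-\sigma_{j\wedge k}}{j\vee k},\qquad S=\chi\chi^\top+\sigma\sigma^\top .$$
We have $0\le 1/(j\vee k)-G_{jk}\le L^{-2}$ and $c/T\le K_{jk}\le K_{jk}+S_{jk}\le2$. For $j\in\mathcal F$, we have $G_{jk}=1/(j\vee k)$ and $S_{jk}=0$. In particular, for any vector $b$,
$$(Kb)_j-(Kb)_{j+1}=b_j-b_{j+1}+\frac{b([j])}{j(j+1)}\qquad(j<T).\tag{A1}$$

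The loss and the initialization are invariant under permuting sequences together with their tokens and labels, and under permuting non-label outputs. Hence each sequence gives some probability $p$ to its label, $(1-p)(1-q)/(N-1)$ to each other label, and $(1-p)q/(d-N)$ to each non-label. We use the time
$$\tau=\int_0^t(1-p)\,dt'$$
and write a dot for $d/d\tau$. Put $\kappa=(d-N)/N\ge T$, $\bar\kappa=1+1/\kappa$, and
$$g_i=\frac{e_{y_i}-\operatorname{softmax}(o_i)}{1-p},\qquad u=H_iW_Vg_i,\qquad w_j=a_j(u_j-a^\top u),$$
$$E=w(\mathcal C),\qquad E_j=w([j]),\qquad B=\bar\kappa\int qs,\qquad \mu=\ln\frac p{1-p}.$$

**Lemma A.1 (Update Rules).** *There are $\lambda\in[1,2]$, $\Lambda=\Theta(N/T^2)$ and weights $\omega(\tau,\tau')\in[1,1+\frac1{N-1}]$ such that*
$$u(\tau)=\int\omega(\tau,\tau')Ka(\tau')\,d\tau'+\bar\kappa q(\tau)\int qSa,\qquad \dot z=(\lambda K+\Lambda S)w,\tag{A2}$$
$$\ln\frac q{1-q}=\ln\kappa-sB+o(1)\qquad(\tau\le T^{3/2}),\tag{A3}$$
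$$p\le\frac1{N-1}\exp\Big(2a(\tau)^\top K\int a\Big),\tag{A4}$$
$$\dot\mu\ge c/T,\qquad \int|E|=O(\tau/T).\tag{A5}$$
*Also $\tau\to\infty$ as $t\to\infty$, and $\mathcal L=O(T/t)$ for $t\ge T\ln^2T$.*

*Proof.* The chain rule gives $\dot W_V=\sum_mH_m^\top ag_m^\top$ and $\dot W_{QK}=\sum_mh_{m,n}w^\top H_m$. The second equation gives the formula for $\dot z$, with $\lambda=\|h_{i,n}\|^2$ and $\Lambda=\lambda+(N-1)C^2/n^2$. The first gives
$$H_iW_V=\int\Big[Ka\,g_i^\top+Sa\sum_mg_m^\top\Big].$$
The entries of $g_i$ are $1$ at $y_i$, $-(1-q)/(N-1)$ at other labels, and $-q/(d-N)$ elsewhere. Those of $\sum_mg_m$ are $q$ at labels and $-q/\kappa$ elsewhere. Multiplying on the right by $g_i(\tau)$ proves (A2), with $\omega=\langle g_i(\tau),g_i(\tau')\rangle$.

Multiplying on the left by $a(\tau)^\top$ gives $o_i^\top$. Comparing a non-label with a wrong label proves (A3), with error $O(\tau/T^2+1/N)$. Comparing the correct label with a wrong label proves (A4). We also get $\|o_i\|_\infty\le2\tau$, so $\mu(\tau)-\mu(0)\le4\tau$. Thus $1-p$ is bounded below while $\tau$ is bounded, and $\tau\to\infty$.

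Next,
$$\dot\mu=\langle g_i,\dot o_i\rangle=\|g_i\|^2a^\top Ka+\bar\kappa q^2a^\top Sa+w^\top(\lambda K+\Lambda S)w\ge c/T+\Lambda E^2 .$$
Cauchy–Schwarz gives $\int|E|\le2\tau/\sqrt\Lambda$, and $\Lambda\ge cT^2$ proves (A5). Finally, $\frac d{dt}(\mu+e^\mu)=\dot\mu\ge c/T$, $\mu(0)\ge-\ln d$ and $\mathcal L\le e^{-\mu}$ give the loss bound. ∎

Put $v=u-qB\chi\ge0$. By (A2) and (A3), for $\tau\le T^{3/2}$,
$$\Big\|v-\int Ka\Big\|_\infty=O(\tau/T^2),\qquad qsB=O(\ln T),\qquad B^2=O(\tau\ln T).\tag{A6}$$
The middle bound uses $q\le1\wedge2\kappa e^{-sB}$, and the last integrates $B\dot B=\bar\kappa qsB$.

Split the scores as $z=\xi+\gamma\chi-\theta(1-\psi)$, where all three variables start at zero and
$$\dot\xi=\lambda Kw,\qquad\dot\gamma=\Lambda E,\qquad\dot\theta=\Lambda L^{-2}\psi^\top w .$$
Write $a=s\alpha+(1-s)\pi$, with probability vectors $\alpha$ on $\mathcal C$ and $\pi$ on $\mathcal U$. Define
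$$r=\ln\frac s{1-s},\qquad\Delta=(\pi-\alpha)^\top v,\qquad\bar\psi=\pi^\top\psi,\qquad\Gamma=\operatorname{Cov}_\pi(\psi,v).$$
Substitution, together with $\dot r=(\alpha-\pi)^\top\dot z$, gives $E=s(1-s)(qB-\Delta)$ and the exact identities
$$w_j=E(\alpha_j-\pi_j)+s\alpha_j(v_j-\alpha^\top v)+(1-s)\pi_j(v_j-\pi^\top v),\tag{A7}$$
$$\dot\theta=\Lambda L^{-2}\big[(1-s)\Gamma-\bar\psi E\big],\tag{A8}$$
$$\dot r=\Lambda(1+\bar\psi^2L^{-2})E-\Lambda L^{-2}(1-s)\bar\psi\,\Gamma+\lambda(\alpha-\pi)^\top Kw .\tag{A9}$$

### A.2 Geometry of the Representations

Let $\alpha^0$ be uniform on $\mathcal C$, and let $\pi^\theta$ be the probability vector on $\mathcal U$ proportional to $e^{\theta\psi}$.

**Lemma A.2.** *Put $\delta'_C=(2-J_C)/(C+1)$. Then*
$$T(\pi^0-\alpha^0)^\top K\alpha^0\to\delta_C,\qquad T(\pi^0-\alpha^0)^\top K\pi^0\to\delta'_C .$$
*Uniformly in $\theta,\theta'\ge0$,*
$$T(\pi^\theta-\alpha^0)^\top K\alpha^0\ge\delta_C-o(1),\qquad T(\pi^\theta-\alpha^0)^\top K\pi^{\theta'}\ge\frac1{4(C+1)}-o(1).$$
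*If also $\theta\le M$ for a fixed $M$, then $\operatorname{Cov}_{\pi^\theta}(\psi,Kb)\ge c_M/T$ for $b\in\{\alpha^0,\pi^{\theta'}\}$, with $c_M>0$.*

*Proof.* We have
$$\sum_{j,k\le m}\frac1{j\vee k}=2m-\mathsf H_m,\qquad \int_0^{C+1}\frac{dx}{x\vee k}=1+\ln\frac{C+1}k .$$
So $T\alpha^{0\top}K\alpha^0$, $T\pi^{0\top}K\alpha^0$ and $T\pi^{0\top}K\pi^0$ tend to $(2C-\mathsf H_C)/C^2$, $(1+J_C)/(C+1)$ and $3/(C+1)$. This proves the limits.

Fix $b$ and let $f_j=\sum_kb_k/(j\vee k)$. Then $(Kb)_j=f_j+b_j\mathbf 1_{j\in\mathcal U}+O(T^{-2})$ and $f_j-f_{j+1}=b([j])/(j(j+1))\ge0$.

For $j\ge T$, the mean of $\psi$ under $\pi^\theta$ conditioned on $[j]$ is at least $T/j$, because $\pi^\theta$ is largest on $\mathcal F$. Hence
$$\operatorname{Cov}_{\pi^\theta}(\psi,\mathbf 1_{[j]})\ge\pi^\theta([j])\sum_{i>j}\pi^\theta_i\Big(\frac Tj-\frac Ti\Big)\ge0 .$$
The covariance is also nonnegative for $j<T$, where $\psi$ is maximal on $[j]$. If $\theta\le M$ and $CL\le j\le(C+\frac12)L$, it is at least $c_M$, and $f_j-f_{j+1}\ge c/T^2$. Summation by parts shows that $\operatorname{Cov}_{\pi^\theta}(\psi,f)$ is nonnegative, and at least $c_M/T$ when $\theta\le M$. On $\mathcal U$, the vector $b$ is a nondecreasing function of $\psi$, so its contribution is nonnegative. This proves the last claim.

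Since $\frac d{d\theta}\pi^{\theta\top}f=\operatorname{Cov}_{\pi^\theta}(\psi,f)\ge0$, we have $\pi^{\theta\top}f\ge\pi^{0\top}f$. This proves the inequality for $b=\alpha^0$.

For $b=\pi^{\theta'}$, Chebyshev's sum inequality gives $\pi^{\theta\top}b\ge1/((C+1)T)$. Comparing each separator with the segment before it gives $\pi^{0\top}f\ge\frac C{C+1}\alpha^{0\top}f$. Finally, $\alpha^{0\top}f\le\mathsf H_C/(CL)\le3/(4T)$. These bounds prove the remaining inequality. ∎

**Lemma A.3.** *For $C\ge2$ we have $0<J_C<1$. Moreover, $\delta_C<0$ if $C\le7$, and $\delta_C>0$ if $C\ge8$.*

*Proof.* The first claim follows from $CJ_C=\sum_{m\le C}m\ln(1+1/m)$. The cases $C\le7$ are evaluated in Section 4.1. Stirling's formula gives
$$C(C+1)\delta_C\ge\Big(1+\frac1C\Big)\mathsf H_C-1-\frac12\ln\big(2\pi(C+1)\big)-\frac1{12(C+1)}.$$
The right side exceeds $0.03$ at $C=8$. Its increment from $C$ to $C+1$ is at least $(\frac12-\mathsf H_C/C)/(C+1)$, which is positive for $C\ge8$. ∎

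## B LIFETIME OF THE WEAK SEMANTIC TOKEN SINK

### B.1 A Priori Bounds and Formation

Put $\tau_1=T/\ln^4T$.

**Lemma B.1.** *On $[0,\tau_1]$,*
$$\|\xi\|_\infty\le\frac1{\ln T},\qquad\theta\ge-\frac1{\ln T},\qquad s\ge\frac1n,\qquad\Lambda(1-s)\ge\frac{\ln^2T}T,\tag{H}$$
*and the estimates (B1)–(B8) below hold. There is a constant $\tau_0$ at which $\Lambda(1-s)=O(1)$ and $B\ge1/3$. On $[0,\tau_0]$ we have $|\theta|=O(\ln T/T)$.*

*Proof.* All four inequalities are strict at zero. We work on the maximal interval in $[0,\tau_1]$ where they hold and improve each one.

Under (H), $|r|=O(\ln T)$, and entrywise $\alpha=(1+o(1))\alpha^0$ and $\pi=(1+o(1))\pi^{\theta_+}=O(1/T)$. If $b,b'$ are any of the vectors $\alpha,\pi$, possibly at different times, then $\|Kb\|_\infty=O(\ln T/T)$ and $b^\top Kb'=O(1/T)$. By (A6),
$$\|v\|_\infty=O(\tau\ln T/T),\qquad\alpha^\top v+\pi^\top v+|\Delta|+|\Gamma|=O(\tau/T).\tag{B1}$$
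Replacing $\alpha,\pi$ by $\alpha^0,\pi^{\theta_+}$ at all times changes $\Delta$ and $\Gamma$ by $o(\tau/T)$. Lemma A.2 therefore gives
$$\Gamma\ge c_M\tau/T\quad\text{if }\theta(\tau)\le M,\tag{B2}$$
$$\Delta\ge\frac1T\int\Big[\delta_Cs+\frac{1-s}{4(C+1)}-o(1)\Big],\tag{B3}$$
$$\Delta=\frac1T\int\big[\delta_Cs+\delta'_C(1-s)+o(1)\big]\quad\text{if }|\theta|\le1/\ln T\text{ on }[0,\tau].\tag{B4}$$

**Step 1: the bound on $\xi$.** By (A7), $|w_j|\le(|E|+\|v\|_\infty)(\alpha_j+\pi_j)$. Together with (A5) and (B1), this yields
$$\|\xi\|_\infty=O\Big(\frac{\ln T}T\Big(\frac\tau T+\frac{\tau^2\ln T}T\Big)\Big)=O\Big(\frac\tau{T\ln^2T}\Big).$$

**Step 2: the area law.** The last term of (A9) is $O\big(\frac{\ln T}T(|E|+\tau/T)\big)$. By (H), $s\ge1/n$ and $\Lambda s(1-s)\ge c\ln^2T/T$. Thus
$$\dot r=\Lambda s(1-s)\big[(1+o(1))qB-\Delta+o(\tau/T)\big].\tag{B5}$$
Use $\frac d{d\tau}(r+e^r)=\dot r/(1-s)$ and $\dot B=\bar\kappa qs$ to integrate this:
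$$\frac s{\Lambda(1-s)}=\Big(\frac12+o(1)\Big)B^2-\int s\big(\Delta+o(\tau'/T)\big)d\tau'+o(1).\tag{B6}$$
By (A6) and (B1), the right side is $O(T/\ln^3T)$. This improves the fourth inequality of (H).

**Step 3: the bound on $\theta$.** Let $m(\theta)=\psi^\top\pi^\theta$, which lies in $[c,1]$ for $\theta\ge-1$. Put $V=\int_0^\theta dx/m(x)+\gamma/L^2$. By (A8),
$$\dot V=\frac\Lambda{L^2m}\big[(1-s)\Gamma+(m-\bar\psi)E\big].$$
Here $|m-\bar\psi|=O(\|\xi\|_\infty)$ and $|E|=O((1-s)\ln T)$. By Step 1, the second term in the bracket is $(1-s)\,o(\tau/T)$.

Also $r=\gamma-\theta+O(\ln T)$, so $\gamma=\theta+O(\ln T)$. Hence $V=\Phi(\theta)+O(\ln T/T^2)$, where $\Phi(0)=0$ and $1\le\Phi'=O(1)$. By (B2), for every fixed $M\ge2$,
$$V\le M-1\quad\Longrightarrow\quad\dot V\ge c_M(1-s)\tau/T.\tag{B7}$$
Thus $V\ge0$ throughout, and $\theta\ge-O(\ln T/T^2)$.

**Step 4: formation.** On any bounded interval, (A3) gives $q=1-o(1)$. Put $I=\int s$. Suppose that so far $s\ge(1-1/\ln T)C/n$ and $|\theta|\le1/\ln T$. Then $\tau/T\le(1+o(1))\frac{C+1}CI$, so (B4) gives
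$$\Delta\le\Big(\frac{2-J_C}C+o(1)\Big)I,\qquad qB=(1+o(1))I .$$
Since $(2-J_C)/C<1$, (B5) yields $\dot r\ge c\Lambda s(1-s)I$. By (A8), $|\dot\theta|=O(\dot r/(sL^2))=O(\dot r/T)$. So $s$ increases from $C/n$ and $|\theta|=O(\ln T/T)$, and both suppositions persist.

While $s\le1/2$, we have $-\frac d{d\tau}s^{-1}\ge c\Lambda\tau/T\ge cT\tau$. Hence $s$ reaches $1/2$ in bounded time. Afterwards $\frac d{d\tau}e^r\ge c\Lambda I$, so one time unit later $e^r\ge c\Lambda$ and $B\ge1/3$. Take $\tau_0$ to be a constant exceeding this time.

**Step 5: the lower bound on $s$.** If $\tau\ge\tau_0$ and $sB\le\frac12\ln\kappa$, then $q=1-o(1)$, and (B5) gives $\dot s>0$. Since $B$ is increasing,
$$s\ge\min\Big\{\frac12,\frac{\ln\kappa}{2B}\Big\}\qquad(\tau\ge\tau_0).\tag{B8}$$
By (A6), this is at least $cT^{-1/2}$. All of (H) is now improved, so it holds up to $\tau_1$. ∎

### B.2 Proof of Theorem 4.1

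On $[0,\tau_1]$, (A4) gives $p\le(1+o(1))/N$. This proves the loss bound and shows that $t=\tau+o(1)$ there. We take $t_0=\tau_0+1$ and work in $\tau$.

Suppose $s\ge1-1/T$ on $[\tau_0,\tau]$, with $\tau\le\tau_1$. Then $(1-s)B=o(1)$, and (A3) gives $(1+e^B/\kappa)\dot B=1+o(1)$. Thus $B+e^B/\kappa=(1+o(1))\tau+O(1)$. In particular,
$$B=(1+o(1))\ell\quad\text{if also }\sqrt T/\ln T\le\tau\le\sqrt T\ln^2T.\tag{B9}$$

**Lower bounds on the lifetime.** Fix a small $\varepsilon>0$. Let $\tau^-=(1-\varepsilon)t_*$ if $C\ge8$, and $\tau^-=\tau_1$ otherwise. Suppose $\Lambda(1-s)\le\ln T$ on $[\tau_0,\tau]$, with $\tau\le\tau^-$. By (A8), $|\dot\theta|=O(\ln^2T/T^2)$ there. So (B4) applies, and (B6) becomes
$$\frac s{\Lambda(1-s)}=\Big(\frac12+o(1)\Big)B^2-(\delta_C+o(1))\frac{\tau^2}{2T}+o(1).$$
The right side is at least a positive constant. If $\delta_C<0$ or $\tau\le\sqrt T/\ln T$, this follows from $B\ge1/3$. Otherwise it follows from (B9). Therefore $\Lambda(1-s)=O(1)$ persists up to $\tau^-$, and $s>1-1/T$ there.

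**Upper bound.** Let $C\ge8$, and suppose $s\ge1-1/T$ on $[\tau_0,(1+\varepsilon)t_*]$. By (B3) and (B9), the right side of (B6) at the endpoint is at most $\frac12\ell^2(1-(1+\varepsilon)^2+o(1))<0$. This is impossible, so $t_{\rm end}=(1+o(1))t_*$.

**Decay.** For $C\ge8$, (B3) gives $\Delta\ge c\tau/T$. Suppose $sB\ge\ln\kappa+3\ln N$. Then $\tau\ge1$ and $q\le2N^{-3}$, so (B5) and (H) give $\dot r\le-c/T^2$. Also $1-s\ge1/N$ by (H). Hence
$$\frac d{d\tau}(sB)=s\dot B+sB(1-s)\dot r\le\frac4{N^3}-\frac c{NT^2}<0 .$$
So $sB=O(\ell)$ on $[0,\tau_1]$. With (B8) and $B(t_*/4)\ge\ell/2$, this gives $s\asymp\ell/B$ on $[t_*/4,\tau_1]$.

Let $\tau\ge t_*/2$. The left side of (B6) is positive. Keeping only $[\tau/2,\tau]$ in the integral gives $B^2\ge c(\ell/B)\tau^2/T$. Therefore $s=O((t_*/\tau)^{2/3})$, a bound that is trivial for smaller $\tau$.

If $s(\tau)\le1/2$, the left side of (B6) is $o(1)$. Inserting the upper bound on $s$ and using (B1) gives $B^2=O(\ell^2(\tau/t_*)^{4/3})$. This is the matching lower bound on $s$, which is immediate when $s>1/2$. ∎

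### B.3 The State at Time $\tau_1$

**Lemma B.2.** *Let $C\ge8$. Uniformly on $[T^{2/3},\tau_1]$, we have $s=o(1)$, $\theta\to\infty$, and $\max_{\mathcal R}a_j=o(1/T)$. Also*
$$s(\tau_1)<T^{-1/4},\qquad B(\tau_1)\ge T^{0.3},\qquad\int_0^{\tau_1}(E_T)_-=o(1).$$

*Proof.* The claims on $s$ and $B$ follow from the decay law. For each fixed $M$, integrating (B7) over $[T^{2/3}/2,T^{2/3}]$ shows that $V$ reaches $M-1$, and (B7) prevents it from falling below again. Thus $\theta\to\infty$. Since $\psi<1/2$ on $\mathcal R$, we get $a_j=O(e^{-\theta/2}/T)$ there.

Let $\bar v_{\mathcal F},\bar v_{\mathcal R}$ be the conditional means of $v$ under $\pi$. By (A7),
$$E_T=-\pi(\mathcal F)E+(1-s)\pi(\mathcal F)\pi(\mathcal R)(\bar v_{\mathcal F}-\bar v_{\mathcal R}).$$
Take $i\in\mathcal F$ and $j\in\mathcal R$. We have $G_{ik}\ge G_{Tk}\ge G_{jk}$ for all $k$, so $(K\alpha(\tau'))_i\ge(K\alpha(\tau'))_j$.

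For $b=\pi(\tau')$ we have $b_i\ge b_j-o(1/T)$, and $(Gb)_i-(Gb)_T\ge c/T$ when $i\le T/2$. Since $\pi$ is nearly uniform on $\mathcal F$, the mean of $Kb$ over $\mathcal F$ exceeds its mean over $\mathcal R$. By (A6), $(E_T)_-\le|E|+O(\tau/T^2)$. Now apply (A5). ∎

## C FIRST TOKEN TAKEOVER

Let $C\ge8$. Put $\tau_2=T/(\ln T)^{1/4}$, $P_j=a([j])$ and $\Xi=\lambda\int(E_T)_-$. By (A5), $\int_0^{\tau_2}|E|=o(1)$.

**Lemma C.1 (Approximate Order).** *As long as $\Xi\le1/10$, the vector $u$ is nonincreasing on $\mathcal F$, and for $j<k\le T$,*
$$a_k\le e^{1/10}a_j,\qquad E_j\ge-(E_T)_-,\qquad D_j:=(Ka)_j-(Ka)_{j+1}\ge\frac{P_j}{2j(j+1)} .$$

*Proof.* Initially every $D_j$ is positive. While this remains true, (A2) shows that $u$ is nonincreasing on $\mathcal F$. The signs of $w_1,\dots,w_T$ then change at most once, from positive to negative, so $E_j\ge-(E_T)_-$.

Suppose $z_j\le z_{j+1}$. By (A1) and $u_{j+1}\le u_j$,
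$$\lambda^{-1}(\dot z_j-\dot z_{j+1})\ge(a_j-a_{j+1})(u_j-a^\top u)+\frac{E_j}{j(j+1)} .$$
If $u_j\ge a^\top u$, then $E_j\ge P_j(u_j-a^\top u)$, and the right side is at least $D_j(u_j-a^\top u)\ge0$. Otherwise the first term is nonnegative. In both cases the right side is at least $-(E_T)_-/(j(j+1))$.

It follows that $z_{j+1}-z_j\le\Xi/(j(j+1))$. Summing gives $a_k\le e^\Xi a_j$. Also $a_{j+1}-a_j\le\Xi e^\Xi P_j/(j(j+1))$. By (A1), this proves the bound on $D_j$, so no $D_j$ can reach zero. ∎

**Lemma C.2 (Confinement).** *On $[\tau_1,\tau_2]$ we have $s\le T^{-1/4}$, $\max_{\mathcal R}a_j=o(1/T)$, $\Xi=o(1)$, and*
$$\max_{j>T}v_j\le1.02\,\tau/T,\qquad\sum_{j\le T}a_jv_j\ge1.7\,\tau/T.\tag{C1}$$

*Proof.* Start at $\tau_1$ and work while $s\le2T^{-1/4}$, $\max_{\mathcal R}a_j\le1/(100CT)$ and $\Xi\le1/10$. By Lemma B.2, $P_T\ge0.98$ from time $T^{2/3}$ onward.

The first bound in (C1) follows from (A6) and $G_{jk}\le1/T$ for $j>T$. The unweighted mean of $Ka$ over $\mathcal F$ is at least $2P_T/T$, so that of $v$ is at least $1.95\tau/T$. Apply Chebyshev's sum inequality to the nonincreasing sequences $v_j$ and $\min_{k\le j}a_k\ge e^{-1/10}a_j$. This gives the second bound.

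Consequently $w_j\le0$ on $\mathcal R$. Since $w$ sums to zero, $E_T\ge-|E|$, and so $\Xi=o(1)$. Also $\Delta\ge0.4\,\pi^\top v$.

**Separators.** If $s\ge T^{-1/4}$, then $sB\ge T^{0.05}$, so $qB=o(\Delta)$ by (A3). The first term of (A9) is then at most $-c\Lambda s\,\pi^\top v$. The other two are $O((\Lambda L^{-2}+1)\pi^\top v)$, because $\|w\|_1\le2a^\top u=O(\pi^\top v)$. Thus $\dot r<0$, and $s\le T^{-1/4}$ persists.

**Later segments.** We have
$$\frac d{d\tau}\Big(\theta+\frac\gamma{L^2}\Big)=-\frac\Lambda{L^2}\sum_{j\in\mathcal R}(1-\psi_j)w_j\ge0 .$$
Since $a_L\le P_T$, we have $\gamma-\theta\le\ln T+2\|\xi\|_\infty$. This is $o(L^2)$, because $\|u\|_\infty=O(\tau)$ gives $\|\xi\|_\infty=O(\tau^2)$. At $\tau_1$ we had $\gamma-\theta=O(\ln T)$. Hence $\theta\ge\theta(\tau_1)-o(1)\to\infty$.

Let $\bar\xi$ be the unweighted mean of $\xi$ over $\mathcal F$. For $j\in\mathcal R$,
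$$\frac{\dot{\bar\xi}-\dot\xi_j}\lambda=\frac{E_T}T-w_j+\frac1T\sum_{i\le T}\sum_{k=i}^{T-1}\frac{E_k}{k(k+1)}+\Big(\frac1T-\frac1j\Big)E_T+\sum_{k>T}(G_{Tk}-G_{jk})w_k .$$
The second term is nonnegative, and the third and fourth are each at least $-|E|$. The coefficients in the last sum lie in $[0,1/T]$. So the first and last terms together are at least
$$\frac1T\Big(E_T+w(\mathcal R)-\sum_{k\in\mathcal C}|w_k|\Big)\ge-O(|E|+\tau/T^2),$$
by (A7) and (C1). Integration gives $\xi_j-\bar\xi\le o(1)$. By Jensen's inequality,
$$a_j\le\frac{e^{z_j}}{Te^{\bar\xi}}\le\frac{e^{-\theta/2+o(1)}}T=o(1/T).$$
All three working assumptions are improved, so they hold up to $\tau_2$. ∎

**Lemma C.3 (Selection).** *The weight $a_1$ first reaches $1-\varepsilon$ at a time $\tau_f\ge\tau_1$ with $\tau_f=O(T\sqrt{\ln\ln T/\ln T})$. Moreover, $p(\tau_f)\le N^{-1+o(1)}$, and $a_1\ge1-2\varepsilon$ on $[\tau_f,\tau_2]$.*

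*Proof.* Before $\tau_1$ we have $a_1=O(1/T)$. On $[\tau_1,\tau_2]$, Lemma C.2 gives $P_T=1-o(1)$. There, define
$$A_k=\int_{\tau_1}^\tau a_k,\qquad Q_j=\sum_{i\le j<l\le T}a_ia_l(u_i-u_l)\ge0 .$$
By (A7), for $j\le T$,
$$E_j=-\pi([j])E+(1-s)\sum_{i\le j}\ \sum_{l\in\mathcal U,\,l>j}\pi_i\pi_l(u_i-u_l).$$
For each $l\in\mathcal R$ the sum over $i$ is nonnegative, by (C1) and the order of $u$. Hence $E_j\ge Q_j-|E|$. Lemma C.1 also gives $w_k\le1.2(w_1)_+\le1.2(w_1+|E|)$ for $k\le T$. Summing (A1), we get for $2\le k\le T$
$$\lambda^{-1}(\dot z_1-\dot z_k)=w_1-w_k+\sum_{j<k}\frac{E_j}{j(j+1)}\ge0.3\,Q_1+\sum_{j=2}^{k-1}\frac{Q_j}{j(j+1)}-2|E|.\tag{C2}$$
The differences $z_1-z_k$ are $o(1)$ at $\tau_1$.

Let $\tau_f$ be the first time at which $a_1=1-\varepsilon$, capped at $\tau_2$, and consider $\tau\le\tau_f$. Then $P_T-a_1\ge\varepsilon/2$ and $u_1-u_2\ge A_1/4$, so $Q_1\ge ca_1A_1$. By (C2), $z_1-z_k\ge cA_1^2-o(1)$. Some $k\in[2,T]$ has $a_k\ge\varepsilon/(2T)$, and therefore $A_1=O(\sqrt{\ln T})$.

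Now let $6\le k\le T$ and $2\le j\le k/3$. By Lemma C.1, both $P_j$ and $P_T-P_{2j}$ are at least $ja_k/1.2$. One of them is at least a constant, because $P_{2j}\le2.2P_j$. Also
$$u_j-u_{2j}\ge\sum_{i=j}^{2j-1}\frac{A_k}{2.4(i+1)}\ge cA_k .$$
Thus $Q_j\ge P_j(P_T-P_{2j})(u_j-u_{2j})\ge cja_kA_k$. By (C2), $z_1-z_k\ge cA_k^2\ln k-o(1)$. Since $dA_1/dA_k=e^{z_1-z_k}$,
$$O(\sqrt{\ln T})=A_1\ge\tfrac14A_k\exp\big(\tfrac c4A_k^2\ln k\big).$$
This forces $A_k=O(\sqrt{\ln\ln T/\ln k})$. For $k<6$ use $A_k\le1.2A_1$. We obtain
$$\sum_{k\le T}A_k=O\Big(T\sqrt{\frac{\ln\ln T}{\ln T}}\Big),\qquad\sum_{k\le T}\frac{A_k}k=O\big(\sqrt{\ln T\ln\ln T}\big).$$

At $\tau_f$, the first sum equals $(1-o(1))(\tau_f-\tau_1)$. This proves the time bound and shows $\tau_f=o(\tau_2)$, so the cap is not reached.

For $b\ge0$ we have $\|Kb\|_\infty\le\max_{\mathcal U}b_k+\sum_kb_k/k$. Take $b=\int_0^{\tau_f}a$. Times before $\tau_1$ and positions after $T$ contribute $o(1)$, so $\|Kb\|_\infty=o(\ln N)$. Then (A4) bounds $p$.

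Finally, by (C2), each ratio $a_k/a_1$ with $k\le T$ grows by at most a factor $1+o(1)$ on $[\tau_f,\tau_2]$. Since $P_T=1-o(1)$, the last claim follows. ∎

**Lemma C.4 (Locking).** *After $\tau_2$, every ratio $a_k/a_1$ with $k\ge2$ decreases, and $a_1\to1$.*

*Proof.* By Lemma C.3, $a_1>0.9$ and $\int a_1>0.9\tau$ at $\tau_2$. Suppose these inequalities hold. Since $K_{11}=2$, $K_{k1}=1/k$ and $S_{k1}=0$ for $k\ge2$, (A2) gives
$$u_1\ge1.8\tau,\qquad u_k\le(1+o(1))(0.5+0.2)\tau\le0.8\tau .$$
Hence $w_k\le-0.8\tau a_k$ for $k\ge2$, and $w=\sum_{l\ge2}|w_l|(e_1-e_l)$. For $k,l\ge2$,
$$(e_1-e_k)^\top(\lambda K+\Lambda S)(e_1-e_l)=\lambda\Big(2-\frac1k-\frac1l+K_{kl}\Big)+\Lambda S_{kl}\ge1 .$$
Thus $\dot z_1-\dot z_k\ge0.8\tau(1-a_1)$. All the ratios decrease, so both inequalities persist. The quantity $\rho=(1-a_1)/a_1$ satisfies $\dot\rho\le-0.7\tau\rho^2$, so it tends to zero. ∎

**Proof of Theorem 4.2.** Since $p$ is increasing and $p(\tau_f)=o(1)$, we have $\tau_f\le t_f=(1+o(1))\tau_f$. Lemmas C.3 and C.4 give the claims about $t_f$, $\mathcal L(t_f)$ and $a_1$. The bound on $s$ follows from the decay law up to $\tau_1$, from Lemma C.2 up to $\tau_2$, and from the decrease of $s/a_1$ afterwards. Lemma A.1 gives $\tau\to\infty$ and $\mathcal L\to0$. ∎

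## D TWO SEPARATORS

**Proof of Theorem 4.3.** The loss bound is in Lemma A.1. Let $\bar\tau\le T^{1.1}$ be maximal such that $\Lambda(1-s)\le\ln T$ on $[\tau_0,\bar\tau]$. Appendix B.2 shows that $\bar\tau>\tau_1$. We prove that $\bar\tau=T^{1.1}$. Below, $\tilde O$ hides powers of $\ln T$.

**Values and scores.** Put
$$\phi_j=2L\Big(\frac1{j\vee L}-\frac1{j\vee2L}\Big),\qquad A=\int a_L .$$
Then $\phi_j=1$ for $j\le L$, $\phi_j=2L/j-1$ for $L\le j\le2L$, and $\phi_j=0$ afterwards. On $[\tau_0,\bar\tau]$ we have $1-s=\tilde O(T^{-2})$. By (A6), and by (B1) on $[0,\tau_0]$,
$$v_j=\frac A{2L}\phi_j+\frac\tau{j\vee2L}+\tilde O(T^{-0.9}).\tag{D1}$$
In particular $\|v\|_\infty=O(T^{0.1})$. By (A7), $w$ differs from $\zeta(e_L-e_{2L})$ by $\tilde O(T^{-1.9})$ in $\ell_1$, where $\zeta=s\alpha_L\alpha_{2L}(v_L-v_{2L})$.

We have $\zeta\ge0$, because $G_{L,k}\ge G_{2L,k}$ for all $k$ and the two corresponding rows of $S$ agree. Since $K(e_L-e_{2L})=\phi/(2L)+O(T^{-2})$, integrating $\dot\xi$ and (A8) gives
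$$\xi=\beta\phi+\tilde O(T^{-0.8}),\qquad\theta=\tilde O(T^{-0.8}),\qquad0\le\beta:=\frac\lambda{2L}\int_{\tau_0}^\tau\zeta=O(T^{0.2}).$$
So, up to factors $1+\tilde O(T^{-0.8})$, both $\alpha$ and $\pi$ are proportional to $e^{\beta\phi}$ on their supports. In particular $A\ge\tau/3$ for $\tau\ge\tau_1$.

**The separators keep their advantage.** Put $\nu=e^\beta/(1+e^\beta)$, so that $\alpha^\top\phi=\nu+\tilde O(T^{-0.8})$. In the sum $\sum_{j\in\mathcal U}e^{\beta\phi_j}(\nu-\phi_j)$, the first and last segments cancel. The middle segment contributes $Le^\beta(\mathcal I(\beta)+O(1/T))$, where
$$\mathcal I(\beta)=\int_0^1e^{\beta(x-1)}(\nu-x)\frac{2\,dx}{(1+x)^2}.$$
The Riemann-sum error is uniform in $\beta$, since $e^{\beta(x-1)}(\nu-x)$ has uniformly bounded variation.

Pairing $x$ with $1-x$ shows that the mean of the density proportional to $e^{\beta x}$ on $[0,1]$ is at most $\frac12+\frac12\tanh(\beta/2)=\nu$. The weight $2/(1+x)^2$ is strictly decreasing, so
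$$\mathcal I(\beta)>\frac2{(1+\nu)^2}\int_0^1e^{\beta(x-1)}(\nu-x)\,dx\ge0 .$$
Also $\beta^2\mathcal I(\beta)\to1/2$ as $\beta\to\infty$. By continuity, $\mathcal I(\beta)\ge c(1+\beta)^{-2}\ge cT^{-0.4}$. Since $\sum_{\mathcal U}e^{\beta\phi_j}\le3Le^\beta$, we conclude that $(\alpha-\pi)^\top\phi\ge cT^{-0.4}$.

The second term in (D1) is maximal at both separators. Therefore $-\Delta\ge T^{-1/2}$ on $[\tau_1,\bar\tau]$.

**Conclusion.** If $\bar\tau<T^{1.1}$, then $\Lambda(1-s)=\ln T$ and $\dot r\le0$ at $\bar\tau$. But the first term of (A9) is then at least $T^{-1/2}$, while the other two are $\tilde O(T^{-0.9})$. This contradiction proves $\bar\tau=T^{1.1}$.

By (A5), $\mu\ge c\tau/T-\ln d$. Hence
$$t_{\rm end}\ge\int_0^{T^{1.1}}(1+e^\mu)\,d\tau\ge\exp(cT^{1/10}).\qquad∎$$
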